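# Limits of Meta-Adaptive Nonlinear Control: When the Omniscient Controller Can Be Matched

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Meta-Adaptive Control (OMAC) aims to perform as well as an omniscient controller that knows the dynamics. Its guarantees converge to a worst-case bound on that controller's error. We ask whether they can be improved to the error that the omniscient controller actually incurs. In general they cannot, for any algorithm and any number of environments. For odd, continuously differentiable nominal dynamics, the improvement is possible at every disturbance level if and only if the nominal Jacobians have joint spectral radius at most one. Above this threshold, a single arbitrarily small unknown bias causes a constant gap. For tracking, the same criterion holds without oddness. Over $L$-Lipschitz dynamics with decay rate $\rho$ and disturbance bound $W$, the largest gap is zero for $L\le1$ and of order $\rho W\sqrt{1-L^{-2}}$ for $L>1$, with leading constant one as $\rho\to0$. If environments are announced in advance, $p$ shared parameters still cost order $\min\{1,\sqrt{p/N}\}$ over $N$ environments, however long each one lasts.

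## 1 Introduction

A robot that works under changing conditions should eventually lose nothing by having had to learn them. Shi et al. [1] study this aim for a nonlinear system that meets $N$ environments, each for $T$ steps, under adversarial disturbances of size at most $W$. Their design goal is that the average control error ($\mathsf{ACE}$) converge to that of an omniscient controller, which cancels the unknown dynamics exactly. Assuming exponential input-to-state stability (e-ISS), they prove $\mathsf{ACE}\le \gamma W/(1-\rho)+o(1)$. This leaves two questions.

The first concerns learning. The quantity $\gamma W/(1-\rho)$ bounds the omniscient error over all disturbances, and the error on a given sequence can be much smaller. Can a better learner, or more environments, remove the difference?

The second concerns control. Known comparisons with an oracle's trajectory rely on incremental stability, and Boffi, Tu and Slotine [2, Section 5.4] ask, for stochastic noise, whether input-to-state stability would suffice. What property is needed when disturbances are adversarial?

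**Main contributions.** We show that the design goal is unattainable under the assumptions of [1], and we locate the obstruction system by system, at joint spectral radius one (Section 4.1). We then determine the size of the unavoidable gap, up to absolute constants in general and exactly in two limits (Section 4.2). Finally, we give the optimal rate at which more environments help when only the shared parameter is unknown (Section 4.3). The lower bounds apply to all causal randomized controllers.

## 2 Problem statement

**Notations.** Superscripts index environments and are dropped when clear. Norms are Euclidean or spectral, and $\Pi_r$ is the projection onto the ball of radius $r$ about the origin.

We use the dynamics of [1]:
$$x^{(i)}_{t+1}=f_0(x^{(i)}_t)+B(x^{(i)}_t)u^{(i)}_t-F(x^{(i)}_t;\Theta,c^{(i)})+w^{(i)}_t,\qquad x^{(i)}_1=0.$$

**Interaction protocol.** The controller knows $f_0$, $B$, $F$ and the constants below, and it observes the state. It does not know the shared parameter $\Theta\in\mathbb R^p$, the environment parameters $c^{(i)}\in\mathbb R^h$, or the disturbances. Our lower bounds allow $c^{(i)}$ to be disclosed when environment $i$ ends (the `ObserveEnv` option of [1]). Our upper bounds do not need this.

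**Assumption 1 (as in [1]).** We have $\operatorname{rank}B(x)=n$ for all $x\in\mathbb R^n$, and $\|w_t^{(i)}\|\le W$. There are $\beta,\gamma\geq 0$ and $\rho\in[0,1)$ such that every solution of $x_{k+1}=f_0(x_k)+v_k$ satisfies
$$\|x_t\|\le\beta\rho^{t-1}\|x_1\|+\gamma\sum_{k<t}\rho^{t-1-k}\|v_k\|.$$

Taking $t=2$ and $v_1=0$ gives $\|f_0(x)\|\le\beta\rho\|x\|$.

**Assumption 2 (regular model).** We have $\|\Theta\|\le K_\Theta$ and $\|c\|\le K_c$. On these balls, for all $x$,
$$\|F(x;\Theta,c)-F(x;\Theta',c')\|\le\Lambda(\|\Theta-\Theta'\|+\|c-c'\|).$$
We write $K=\Lambda(K_\Theta+K_c)$.

This covers the linear and bilinear models of [1, Corollary 4 and Theorem 6]. Its simplest instance is the *bias model* $F=c\in\mathbb R^n$ with $\|c\|\le\delta$.

The omniscient controller plays $u_t=B(x_t)^\dagger F(x_t;\Theta,c)$, so its state is
$$z_1=0,\qquad z_{t+1}=f_0(z_t)+w_t .$$

**Definition 1 (gap to omniscience).** Let $\mathsf{ACE}=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\|x_t^{(i)}\|$, and let $\mathsf{ACE}^\circ$ be the same average of $\|z_t^{(i)}\|$. Define
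$$\mathsf{Gap}_{N,T}=\inf_{\text{controller}}\ \sup_{\Theta,c,w}\ \mathbb E\,[\mathsf{ACE}-\mathsf{ACE}^\circ].$$
The *tracking gap* uses $\|x_t-r_t\|$ and $\|z_t-r_t\|$ instead, for a known bounded reference $r_t$.

**Remark on the benchmark.** As in [2], both controllers face the same disturbances. The design goal then reads $\mathsf{Gap}_{N,T}\to0$. Taking $w=0$ shows that $\mathsf{Gap}_{N,T}\ge0$. Our lower bounds fix $\Theta,c,w$ before the interaction begins. Their disturbances depend on the parameters, which the adversarial model of [1] permits. Our upper bounds hold on every realized sequence, and hence also against adaptive adversaries.

Two radii will be used:
$$R_-=\frac{W}{1+\beta\rho},\qquad R_+=\frac{\gamma W}{1-\rho}.$$
Every sequence that starts at zero and stays in the ball of radius $R_-$ is an omniscient trajectory for some admissible disturbance. No omniscient trajectory leaves the ball of radius $R_+$.

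## 3 A meta-adaptive controller for the omniscient benchmark

**Control as forecasting.** After step $t$ the controller can compute
$$y_t=f_0(x_t)+B(x_t)u_t-x_{t+1}=F(x_t;\Theta,c)-w_t.$$
If it plays $u_t=B(x_t)^\dagger(\hat y_t-f_0(x_t))$, then $x_{t+1}=\hat y_t-y_t$. The forecast $\hat y_t=F(x_t;\Theta,c)+g_t$, where $g_t=f_0(z_t)$, would give $x_{t+1}=z_{t+1}$. We therefore estimate $g_t$ along with the parameters.

**Rules.** A candidate $(\Theta',c')$ implies the disturbances $\hat w_t=\Pi_W(F(x_t;\Theta',c')-y_t)$. A *rule* maps $\hat w_1,\dots,\hat w_{t-1}$, from the current environment, to an estimate $\hat g_t$ with $\|\hat g_t\|\le\beta\rho R_++W$.

> **Algorithm 1.** *Input:* an accuracy $\varepsilon>0$ and $Q$ rules.
>
> Cover the parameter balls by nets of radii $\varepsilon K_\Theta/K$ and $\varepsilon K_c/K$. An expert consists of a rule and net points $\Theta',c'^{(1)},\dots,c'^{(N)}$. All weights start at one. At each step $t<T$ of environment $i$:
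>
> 1. Each expert forecasts $F(x_t;\Theta',c'^{(i)})+\hat g_t$. Let $\hat y_t$ be the weighted mean.
> 2. Play $u_t=B(x_t)^\dagger(\hat y_t-f_0(x_t))$ and compute $y_t$.
> 3. Multiply each weight by $\exp(-\eta_0\|\text{forecast}-y_t\|)$.

Unlike OMAC, this controller also corrects the nominal term. It is meant to show what is achievable and is not computationally efficient.

**Lemma 1.** Let $H=\beta\rho R_++2W+2K$. For a suitable $\eta_0$, on every run there are net points with $\|\hat w_t^{(i)}-w_t^{(i)}\|\le\varepsilon$ at all steps such that, for every rule applied to these $\hat w_t^{(i)}$,
$$\mathsf{ACE}\le\frac1{NT}\sum_i\sum_{t<T}\|\hat g_t^{(i)}+w_t^{(i)}\|+\varepsilon+H\sqrt{\frac{\log Q+(p+Nh)\log(1+2K/\varepsilon)}{2NT}}.$$
If each $c^{(i)}$ is announced before its environment starts, $h$ can be replaced by $0$.

All proofs are in the Appendix.

## 4 Main theoretical results

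Assumptions 1 and 2 hold throughout.

### 4.1 The threshold

For $f_0\in C^1$, let $M_0(R)=1$ and
$$M_k(R)=\max_{\|b_1\|,\dots,\|b_k\|\le R}\|Df_0(b_k)\cdots Df_0(b_1)\|,\qquad \chi(R)=\lim_{k\to\infty}M_k(R)^{1/k}.$$
Thus $\chi(R)$ is the joint spectral radius of the Jacobians on the ball of radius $R$. For $n=1$ it equals $\max_{|x|\le R}|f_0'(x)|$.

**Theorem 2 (upper bound).** Let $f_0\in C^1$ and $S_T=\sum_{k=0}^{T-1}M_k(R_+)$. Then
$$\mathsf{Gap}_{N,T}\le\frac KT+H\sqrt{\Big(h+\frac pN\Big)\frac{\log(1+2TS_T)}{2T}}.$$
In particular, if $\chi(R_+)\le1$, then $\mathsf{Gap}_{N,T}=O\big(\sqrt{(h+p/N)\log T/T}+1/T\big)$. The same holds for tracking, with $H$ increased by $\sup_t\|r_t\|$.

**Theorem 3 (lower bound).** Let $f_0\in C^1$ and $\chi(R_-)>1$.

(a) If $f_0$ is odd, there is $\kappa>0$ with the following property. For every $\delta>0$ there is $T_0$ such that the bias model has $\mathsf{Gap}_{N,T}\ge\kappa$ for all $T\ge T_0$ and all $N$. This holds even with $c$ restricted to a suitable known line.

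(b) Without oddness, the same conclusion holds for the tracking gap of some periodic reference.

**Corollary 4.** Let $f_0\in C^1$ be odd. The gap tends to zero for every $W$ and every regular model if and only if $\chi(R)\le1$ for all $R$. For arbitrary $f_0\in C^1$, the same condition characterizes when all tracking gaps tend to zero.

**Example 1.** The map $f_0(x)=\frac12x\cos x$ is e-ISS with $\beta=\gamma=1$ and $\rho=\frac12$, and $f_0'(3\pi/2)=3\pi/4>1$. For $W\ge9\pi/4$, no controller matches the omniscient one on $x_{t+1}=f_0(x_t)+u_t-c+w_t$.

The constant $\kappa$ does not depend on $\delta$, although the gap is zero at $\delta=0$. A more accurate prior model therefore only delays the loss. On the other side, exponential incremental stability is not necessary: a scalar $f_0$ with $|f_0'|\le1$ may have slope exactly one on an interval.

**Proof sketch of Theorem 3.** The adversary keeps two nearby biases that explain the observations equally well. It steers their omniscient trajectories along a cycle on which the Jacobians expand. Each point of the cycle receives a fresh random sign, which by oddness leaves the Jacobian unchanged. The signs force every controller to pay about as much as either candidate. Once the trajectories have separated by a fixed amount, the next sign favors one of them. The adversary keeps that one and introduces a new competitor. Each such phase has bounded length and gains a constant.

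Oddness cannot simply be deleted from part (a).

**Proposition 5.** Let $f_0:\mathbb R\to[0,\frac14]$ be $C^1$ and vanish outside $[1,2]$. Then $\mathsf{Gap}_{N,T}\to0$ as $T\to\infty$ for every $W$ and every regular model, however large $|f_0'|$ is.

### 4.2 The size of the gap

Fix $\rho\in(0,1)$. Consider all $L$-Lipschitz maps, in all dimensions, that satisfy $\|f_0(x)\|\le\rho\|x\|$. These are e-ISS with $\beta=\gamma=1$. Let $G(\rho,L)$ be the supremum of $\limsup_{N,T\to\infty}\mathsf{Gap}_{N,T}$ over these maps and all regular models.

**Theorem 6.** If $L\le1$, then $G(\rho,L)=0$. If $L>1$ and $s_L=\sqrt{1-L^{-2}}$, then
$$\tfrac1{27}\,\rho Ws_L\le G(\rho,L)\le4\,\rho Ws_L,$$
and the lower bound holds for a scalar system. Moreover,
$$\lim_{\rho\to0}\frac{G(\rho,L)}{\rho W}=s_L,\qquad \lim_{L\to\infty}G(\rho,L)=\frac{\rho W}{1+\rho}.$$

The gap thus opens like $\sqrt{L-1}$, and its bound involves none of $n$, $h$ and $p$. Without a bound on the Lipschitz constant, $\mathsf{ACE}\le\mathsf{ACE}^\circ+\rho W/(1+\rho)+o(1)$ is the best possible additive guarantee on this class.

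### 4.3 Announced environments

By Theorem 3, measuring $c^{(i)}$ after an environment does not close the gap. Measuring it beforehand does, at a rate governed by $N$.

**Theorem 7.** Let $W=1$. There is a scalar $f_0\in C^1$ with $|f_0(x)|\le|x|/2$, and an absolute constant $C$, such that the following holds. Let $F=\langle\Theta,c\rangle$ with $\Theta,c$ in the unit ball of $\mathbb R^p$, and let each $c^{(i)}$ be announced in advance. For all $p$ and $N$,
$$\tfrac1{84}\min\{1,\sqrt{p/N}\}\le\liminf_{T\to\infty}\mathsf{Gap}_{N,T}\le\limsup_{T\to\infty}\mathsf{Gap}_{N,T}\le C\min\{1,\sqrt{p/N}\}.$$

In [1], a term of order $N^{-1/2}$ arises because $\hat\Theta$ is updated once per environment. Against the omniscient benchmark, such a term is unavoidable even for controllers that update it at every step.

## 5 Related work

**Meta-adaptive and adaptive control.** The theorems of [1] concern the level $\gamma W/(1-\rho)$, and our results do not contradict them. The closest comparison with an oracle is [2]. It obtains sublinear regret under independent zero-mean noise and incremental stability, and a partial result under e-ISS with persistent excitation. We address the adversarial, fully actuated counterpart of its question on incremental stability, and make no claim about the stochastic version. Lin et al. [3] obtain local regret bounds for unknown nonlinear systems under a contraction hypothesis.

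**Lower bounds in online control.** Minasyan et al. [4] prove linear regret for unknown time-varying linear systems. In Theorem 3 the only unknown is a constant of arbitrarily small size. Using the disturbance to hide the true model is a familiar device; see, for example, [5]. Ho [6] computes an exact worst-case peak state for scalar adaptive control, which is an absolute criterion rather than a comparison on the same disturbances.

**Prediction with dynamical models.** Algorithm 1 uses exponential weights [7]. Xu [8] averages simulated benchmark trajectories in the same spirit for known linear systems. The observer in Theorem 6 modifies the dynamic mirror descent of Hall and Willett [9], whose guarantees assume nonexpansive dynamics, by adding shrinkage. McGoff and Nobel [10] connect the entropy of a dynamical model with its ability to fit noise, which is the phenomenon behind our lower bounds. Here the cost is fixed, and the signs that generate the loss also drive the dynamics. Invariant cones and the coding of itineraries by initial data are classical [11].

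## 6 Concluding remarks

Stability of the origin keeps the error of a meta-adaptive controller bounded. Whether that error can match the omniscient one depends on the separation of nearby forced trajectories, which experience in other environments does not overcome.

Three questions remain. At a fixed $W$, Theorems 2 and 3 leave open the case $\chi(R_-)\le1<\chi(R_+)$. Regulation without symmetry needs a different criterion, by Proposition 5. Efficient and under-actuated versions of our upper bounds are also open.

## A Appendix

We use four published facts.

- **(F1)** With $M$ experts, convex losses in $[0,H]$ and at most $k$ rounds, suitably tuned exponential weights has regret at most $H\sqrt{(k/2)\log M}$ [7, Theorem 2.2].
- **(F2)** A sum $S$ of $k$ independent uniform signs has $\mathbb E|S|\ge\sqrt{k/2}$ (Khintchine's inequality; see [7]).
- **(F3)** If a bounded set of matrices has joint spectral radius above one, some finite product of its members has spectral radius above one [12].
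- **(F4)** If a bounded set of $n\times n$ matrices has joint spectral radius at most one, its products of length $k$ have norm $O(k^{n-1})$. This follows by block triangularization, since the irreducible diagonal blocks have bounded products [13].

### A.1 Proof of Lemma 1

The nets can be chosen so that there are at most $Q(1+2K/\varepsilon)^{p+Nh}$ experts. An expert's loss is
$$\|\hat g_t+w_t+F(x_t;\Theta',c')-F(x_t;\Theta,c)\|\le H.$$
For the net points nearest the truth, the two values of $F$ differ by at most $\varepsilon$. The loss is then at most $\|\hat g_t+w_t\|+\varepsilon$. Also $\|\hat w_t-w_t\|\le\varepsilon$, because $\Pi_W$ is nonexpansive and fixes $w_t$. The controller's loss is $\|x_{t+1}\|$, so (F1) gives the claim. If $c^{(i)}$ is announced, all experts use its true value. ∎

### A.2 Proofs of Theorem 2 and Proposition 5

*Theorem 2.* Use the single rule $\hat g_t=f_0(\hat z_t)$, where $\hat z_1=0$ and $\hat z_{t+1}=f_0(\hat z_t)+\hat w_t$. By e-ISS, both $\hat z_t$ and $z_t$ lie in the ball of radius $R_+$. Hence $\hat g_t-g_t=A_t(\hat z_t-z_t)$, where $A_t$ is an average of Jacobians at points of that ball. Unrolling gives
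$$\hat g_t-g_t=\sum_{j<t}A_t\cdots A_{j+1}(\hat w_j-w_j).$$
A product of $k$ such averages has norm at most $M_k(R_+)$. Therefore
$$\|\hat g_t+w_t\|\le\|z_{t+1}\|+\varepsilon(S_T-1).$$
Apply Lemma 1 with $\varepsilon=K/(TS_T)$. If $\chi(R_+)\le1$, then $S_T=O(T^n)$ by (F4). For tracking, subtract $r_{t+1}$ inside every loss. ∎

*Proposition 5.* Fix an integer $k$ and $\varepsilon<\frac14$. Call step $t$ a *reset* if $\hat w_t<\frac12$, and count $t=0$ as a reset. After a reset, $z_{t+1}<1$ and $\hat z_{t+1}<1$, so $f_0$ vanishes at both.

Let $\hat g_t=f_0(\hat z_t)$ if one of the preceding $k$ steps was a reset, and let $\hat g_t=0$ otherwise. In the first case $|\hat g_t-g_t|\le C_k\varepsilon$, where $C_k$ depends only on $k$ and $f_0$. In the second case there are two possibilities.

- If $t$ is not a reset, then $w_t>0$ and $g_t\ge0$, so $|w_t|\le|g_t+w_t|$.
- If $t$ is a reset, the excess loss is at most $\frac14$. This happens at most $T/k$ times per environment.

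Apply Lemma 1, and let $T\to\infty$, then $\varepsilon\to0$, then $k\to\infty$. ∎

### A.3 Two lemmas for the lower bounds

Each lower bound draws $\Theta,c,w$ as functions of independent uniform signs $\sigma_t^{(i)}$. The supremum in Definition 1 is at least the resulting average. In each construction $F$ does not depend on $x$, and we write $\omega_t=w_t-F$ for the net forcing.

**Lemma 8.** Suppose $\omega_t=\bar\omega_t+\sigma_tq_t$, where $\bar\omega_t$ and $q_t$ depend only on earlier signs. Suppose that any side information available during an environment depends only on the signs of earlier environments. Then every controller has $\mathbb E\|x_{t+1}-r\|\ge\mathbb E\|q_t\|$ for every fixed $r$.

*Proof.* We have $x_{t+1}=f_0(x_t)+B(x_t)u_t+\omega_t$. By induction, $x_t$ and $u_t$ depend only on earlier signs and the controller's random seed. Given these, $x_{t+1}-r=y+\sigma_tq_t$ for a fixed $y$. Finally, $\frac12(\|y+q_t\|+\|y-q_t\|)\ge\|q_t\|$. ∎

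**Lemma 9.** Let $(J_t)$ be a $d$-periodic sequence of matrices such that $J_d\cdots J_1$ has spectral radius above one. After a cyclic relabeling, there are a unit vector $v$ and constants $\varepsilon_0>0$, $\mu>1$, $C\ge1$ and $t_*\ge2$ with the following property. If
$$\Delta_2=v,\qquad\Delta_{s+1}=\tilde J_s\Delta_s+v,\qquad\|\tilde J_s-J_s\|\le\varepsilon_0\quad(2\le s<t),$$
and $t\ge t_*$, then
$$\|\Delta_s\|\le C\mu^{s-t}\|\Delta_t\|\qquad(2\le s\le t).\tag{1}$$

*Proof.* Choose a unit $v$ with $\limsup_t\|J_{t-1}\cdots J_1v\|^{1/t}>1$. The unperturbed solutions started from $v$ at times 1 and 2 differ by $J_{t-1}\cdots J_1v$. So at least one of them has $\limsup_t\|\Delta_t\|^{1/t}>1$. Relabel so that this one starts at time 2.

Extend the perturbed recursion past $t$ using $J_s$, and put $Z_s=(\Delta_s,v)\in\mathbb R^{2n}$. The samples $Y_k=Z_{2+kd}$ satisfy a linear recursion $Y_{k+1}=\tilde A_kY_k$. As $\varepsilon_0\to0$, the matrices $\tilde A_k$ converge uniformly to the unperturbed period matrix $A$.

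Split $\mathbb R^{2n}=E^+\oplus E^-$ into the $A$-invariant subspaces for eigenvalues of modulus above one and at most one. Choose norms on them and constants $1<a_-<a_+$ such that
$$|AY^+|\ge a_+|Y^+|,\qquad|AY^-|\le a_-|Y^-|.$$
Set $|Y|=\max\{|Y^+|,|Y^-|\}$. Exponential growth forces $Y_0^+\ne0$. Hence the unperturbed solution has $|Y_{k_*}^+|>|Y_{k_*}^-|$ for some $k_*$.

Choose $\varepsilon_0$ so that this inequality persists under perturbation and $|\tilde A_k-A|\le(a_+-a_-)/2$. Put $\mu^d=(a_++a_-)/2$. Whenever $|Y^+|\ge|Y^-|$,
$$|(\tilde A_kY)^+|\ge\mu^d|Y|\ge|(\tilde A_kY)^-|.$$
By induction, $|Y_{k+1}|\ge\mu^d|Y_k|$ for all $k\ge k_*$.

The samples up to $k_*$ have Euclidean norms between one and a constant, and one step increases $\|Z_s\|$ by at most a constant factor. Compare $s$ with the sampling time before it, and $t$ with the sampling time after it. This gives $\|Z_s\|\le C'\mu^{s-t}\|Z_t\|$ for all $2\le s\le t$. Taking $s=2$ shows that $\|Z_t\|\ge2$ for all $t$ beyond some fixed $t_*$. For such $t$ we have $\|Z_t\|\le2\|\Delta_t\|$, and (1) follows. ∎

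### A.4 Proof of Theorem 3

Write $R=R_-$. We construct one environment and repeat the construction with independent signs in the others. We first prove (a).

**Constants.** By (F3), there is a periodic sequence $b_t$ in the ball of radius $R$ whose Jacobians $J_t=Df_0(b_t)$ satisfy the hypothesis of Lemma 9. By continuity of the spectral radius, we may assume $0<\|b_t\|<R$. Relabel and take $v,\varepsilon_0,\mu,C,t_*$ as in that lemma.

Choose $\theta>0$ such that every $x$ within $2\theta$ of $b_t$ satisfies
$$\theta\le\|x\|\le R,\qquad\|Df_0(x)-J_t\|\le\varepsilon_0.$$
By oddness, the same holds within $2\theta$ of $-b_t$. Set
$$C_1=1+M_1(R),\quad C_2=\frac{CC_1}{1-1/\mu},\quad \ell=\min\Big\{\frac{\theta}{C_2+1},\frac{\theta^2}{2C_2R}\Big\},\quad\eta=\frac{\theta\ell}{8C_2R}\le\ell .$$

**Construction.** For $a\in\mathbb R$, define
$$z_1(a)=0,\qquad z_{t+1}(a)=f_0(z_t(a))+av+\omega_t .$$
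This is the omniscient trajectory for $c=av$ and $w_t=av+\omega_t$.

Fix $t_0\ge t_*$ and $a_0=0$. For $t<t_0$, put $q_t=b_{t+1}$ and $\omega_t=\sigma_tq_t-f_0(z_t(0))$, so that $z_{t+1}(0)=\sigma_tq_t$.

Phase $j\ge1$ starts at time $t_{j-1}$ with $a=a_{j-1}$. Let $a'>a$ be the smallest number with
$$\max_{s\le t_{j-1}}\|z_s(a')-z_s(a)\|=\eta.$$
It exists by continuity, since $z_2(a')-z_2(a)=(a'-a)v$. In particular $a'-a\le\eta$. Write $\Delta_s=z_s(a')-z_s(a)$. For $t\ge t_{j-1}$, set
$$\omega_t=\sigma_tq_t-\tfrac12\big(f_0(z_t(a))+f_0(z_t(a'))+(a+a')v\big).$$
The two states at time $t+1$ are then $\sigma_tq_t\mp\Delta_{t+1}/2$. We call $\sigma_tq_t$ the *center* at time $t+1$.

The difference $\Delta_{t+1}$ does not depend on $\omega_t$, so we may use it to choose $q_t$.

- If $\|\Delta_{t+1}\|<\ell$, take $q_t=b_{t+1}$ and continue.
- Otherwise take $q_t=b_{t+1}\pm\theta\Delta_{t+1}/\|\Delta_{t+1}\|$, with a sign for which $|\langle q_t,\Delta_{t+1}\rangle|\ge\theta\|\Delta_{t+1}\|$. End the phase at $t_j=t+1$. Let $a_j\in\{a,a'\}$ be the candidate whose state at $t_j$ has the smaller norm.

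Let $J$ be the first index with $t_J\ge T$. The environment is $c=a_Jv$ and $w_t=c+\omega_t$. Its net forcing has the form required by Lemma 8.

**The states stay near the centers.** We prove by induction that each phase ends, that both of its trajectories are within $\theta$ of the centers at times $2,\dots,t_j$, and that
$$\|\Delta_s\|\le CC_1\ell\,\mu^{s-t_j}\qquad(2\le s\le t_j).\tag{2}$$

Consider a time $s\le t_{j-1}$. If $s\le t_0$, the state at $s$ was initially placed at its center. Otherwise, the phase that created time $s$ placed it within half of that phase's $\|\Delta_s\|$ of the center. Each later phase moved it by at most its own $\|\Delta_s\|$. The end times of these phases are distinct integers no smaller than $s$. Summing (2) therefore puts $z_s(a)$ within $C_2\ell$ of its center, and $z_s(a')$ within $(C_2+1)\ell\le\theta$.

At each new time,
$$\|\Delta_{t+1}\|\le M_1(R)\ell+\eta\le C_1\ell\le\theta.$$
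So at every time $s\ge2$, both states lie in the ball of radius $2\theta$ about $\sigma_{s-1}b_s$. Averaging the Jacobian over the segment between them shows that Lemma 9 applies to $\Delta/(a'-a)$.

Applying (1) at $t=t_{j-1}$ gives
$$\|\Delta_{t_{j-1}}\|\ge\eta/C,\qquad\sum_{s\le t_{j-1}}\|\Delta_s\|\le C_2\eta.\tag{3}$$
While the phase continues, (1) also gives $\eta/C\le C\mu^{t_{j-1}-t}\ell$. Its length is therefore at most
$$D=1+\log(C^2\ell/\eta)/\log\mu.$$
Applying (1) at $t=t_j$ gives (2) and completes the induction.

**Admissibility.** The final trajectory stays in the ball of radius $R$. Hence
$$\|w_t\|=\|z_{t+1}-f_0(z_t)\|\le(1+\beta\rho)R=W.$$
Summing (2) at $s=2$ over the phases gives $|a_J|\le C_2\ell\mu^{2-t_0}$, which is at most $\delta$ for large $t_0$. Only $t_0$ depends on $\delta$.

**Gain per phase.** Let
$$X_j=\sum_{s=2}^{t_j}\big(\|z_s(a_j)\|-\|q_{s-1}\|\big),\qquad X_0=0.$$
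Whether a step ends the phase is decided before its sign is drawn. Condition on all signs before the last one of phase $j$. The last sign is uniform, and its two values select opposite candidates. So $a_j$ is uniform on $\{a,a'\}$. The conditional mean of $X_j-X_{j-1}$ has three parts.

1. Times $s\le t_{j-1}$ contribute at most $C_2\eta/2=\theta\ell/(16R)$, by (3).

2. A time with $t_{j-1}<s<t_j$ contributes, with $q=q_{s-1}$,
$$\tfrac12\big(\|q+\Delta_s/2\|+\|q-\Delta_s/2\|\big)-\|q\|\le\sqrt{\|q\|^2+\|\Delta_s\|^2/4}-\|q\|\le\frac{\|\Delta_s\|^2}{8\theta}.$$
By (2) and $\|\Delta_s\|<\ell$, these terms total at most $C_2\ell^2/(8\theta)\le\theta\ell/(16R)$.

3. At $s=t_j$ we have $\ell\le\|\Delta_s\|\le\theta$. The selected state has squared norm
$$\|q\|^2-|\langle q,\Delta_s\rangle|+\|\Delta_s\|^2/4\le\|q\|^2-\theta\ell/2.$$
Since $\|q\|\le R$, this time contributes at most $-\theta\ell/(4R)$.

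The total is at most $-g$, where $g=\theta\ell/(8R)$.

The event $\{J\ge j\}$ is determined when phase $j$ starts, and $(T-t_0)/D\le J\le T$. Thus $\mathbb EX_J\le-g(T-t_0)/D$. Removing the times after $T$ changes $X_J$ by at most $D\theta$. By Lemma 8,
$$\mathbb E\sum_{s=1}^T(\|x_s\|-\|z_s\|)\ge g(T-t_0)/D-D\theta .$$
This proves (a) with $\kappa=g/(2D)$.

**Tracking.** For (b), take $r_t=b_t$. Choose $\theta$ so that the bounds $\|x\|\le R$ and $\|Df_0(x)-J_t\|\le\varepsilon_0$ hold within $5\theta$ of $b_t$. Fix a vector $\bar q$ of norm $3\theta$. Replace $b_{t+1}$ by $\bar q$ in the choice of $q_t$, and add $b_{t+1}$ to $\omega_t$.

The centers become $b_{t+1}+\sigma_tq_t$. We still have $\theta\le\|q_t\|\le R$, and all states stay within $5\theta$ of the reference, so oddness is not needed. The same argument applies with costs measured from $r_t$. ∎

### A.5 Proof of Theorem 6: upper bounds

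Let $L>1$ and $r=\rho W/(1-\rho)$, so that $\|g_t\|\le r$. We run Algorithm 1 with three rules, let $T\to\infty$, and then let $\varepsilon\to0$.

Put $\ell_t(m)=\|m+\hat w_t\|$, which is within $\varepsilon$ of $\|m+w_t\|$. By Lemma 1 it suffices to bound the *excess* of a rule, defined as
$$\frac1{NT}\sum_i\sum_{t<T}\big(\ell_t(\hat g_t)-\ell_t(g_t)\big).$$
Constants in $O(\varepsilon)$ depend only on $\rho,L,W$.

**Rule 1.** Take $\hat g_t=0$. Since $\|w_t\|\le\min\{W,\|z_{t+1}\|+\rho\|z_t\|\}$, the excess is at most
$$\min\{W-\mathsf{ACE}^\circ,\ \rho\,\mathsf{ACE}^\circ\}+O(\varepsilon)\le\frac{\rho W}{1+\rho}+O(\varepsilon).\tag{4}$$

**An observer.** The other two rules use a step size $a$ and a shrinkage factor $\nu$. Start from $m_1=0$, let $v_t$ be a subgradient of $\ell_t$ at $m_t$, and set
$$\hat g_t=\Pi_Wm_t,\quad m_t'=m_t-av_t,\quad\tilde m_{t+1}=\Pi_rf_0(m'_t+\hat w_t),\quad m_{t+1}=\nu\tilde m_{t+1}.$$
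Write $e_t=m_t-g_t$, so that $e_1=0$ and $\|e_t\|\le2r$. Convexity, the Lipschitz property and $\|\hat w_t\|\le W$ give, respectively,
$$\langle v_t,e_t\rangle\ge\ell_t(m_t)-\ell_t(g_t),$$
$$\|\tilde m_{t+1}-g_{t+1}\|\le L(\|e_t-av_t\|+\varepsilon),$$
$$\ell_t(\hat g_t)\le\min\{\ell_t(m_t),2W\}.$$

**Rule 2.** Take $\nu=L^{-2}$ and $a=s_Lr$. Convexity of the squared norm gives
$$\|e_{t+1}\|^2\le\nu\|\tilde m_{t+1}-g_{t+1}\|^2+(1-\nu)r^2\le\|e_t\|^2-2a\langle v_t,e_t\rangle+a^2+s_L^2r^2+O(\varepsilon).$$
Summing over $t$ bounds the excess by
$$\frac{\rho Ws_L}{1-\rho}+O(\varepsilon).\tag{5}$$

**Rule 3.** Take $\nu=1/L$ and $a=s_LW\sqrt{12\rho}$. Since $1-1/L\le s_L^2$,
$$\|e_{t+1}\|\le\|e_t-av_t\|+\varepsilon+s_L^2\|g_{t+1}\|.$$
Let $\Phi$ be the Huber function with $\Phi(0)=0$ and $\nabla\Phi=\Pi_{6W}$. It is nonnegative, radially increasing, $1$-smooth and $6W$-Lipschitz. With $\vartheta_t=\min\{1,6W/\|e_t\|\}$, we get
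$$\Phi(e_{t+1})\le\Phi(e_t)-a\vartheta_t\big(\ell_t(m_t)-\ell_t(g_t)\big)+\frac{a^2}2+6W\big(\varepsilon+s_L^2\|g_{t+1}\|\big).$$

We claim that $\vartheta_t(\ell_t(m_t)-\ell_t(g_t))\ge\ell_t(\hat g_t)-\ell_t(g_t)$. There are three cases.

- If $\vartheta_t=1$, this follows from $\ell_t(\hat g_t)\le\ell_t(m_t)$.
- If $\ell_t(g_t)\ge2W$, then $\ell_t(\hat g_t)$ is at most both $\ell_t(m_t)$ and $\ell_t(g_t)$, and hence at most any convex combination of them.
- Otherwise $\|e_t\|>6W$ and $\ell_t(g_t)<2W$. Using $\ell_t(m_t)\ge\|e_t\|-\ell_t(g_t)$, the left side is at least $\vartheta_t(\|e_t\|-4W)\ge2W\ge\ell_t(\hat g_t)$.

Summing, and using $\|g_t\|\le\rho\|z_t\|$, bounds the excess by
$$\frac a2+\frac{6Ws_L^2\rho\,\mathsf{ACE}^\circ}{a}+O(\varepsilon).$$
If $\mathsf{ACE}^\circ\le W$, this is at most $a+O(\varepsilon)$. Otherwise Rule 1 has excess at most $O(\varepsilon)$.

Hence $G\le s_LW\sqrt{12\rho}$, which is at most $4\rho Ws_L$ when $\rho\ge\frac34$. For $\rho\le\frac34$, the same bound follows from (5). Since $G$ is nondecreasing in $L$, letting $L\downarrow1$ gives $G=0$ for $L\le1$. ∎

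### A.6 Proof of Theorem 6: lower bounds

**A family of systems.** Fix $b>0$ and $\lambda>1$. Define
$$\psi(x)=-x\ \text{ for }|x|\le b/2,\qquad\psi(x)=x-b\operatorname{sign}x\ \text{ otherwise}.$$
This map is $1$-Lipschitz, and $\psi(\pm b+\xi)=\xi$ for $|\xi|\le b/2$. Let $\Psi$ apply $\psi$ to the first coordinate of $\mathbb R^n$ and fix the others. Let $P$ be the cyclic shift of coordinates, $A=\lambda P$, and
$$f_0(x)=\Pi_{\rho\|x\|}\big(A\Psi(x)\big).$$
Then $\|f_0(x)\|\le\rho\|x\|$.

For $n=1$, $f_0$ is the median of $\pm\rho|x|$ and $\lambda\psi(x)$, so it is $\lambda$-Lipschitz. In general, separating the radial and angular terms in the law of cosines gives
$$\|\Pi_ry-\Pi_{r'}y'\|^2\le\|y-y'\|^2+(r-r')^2.$$
So $f_0$ is $\sqrt{\lambda^2+\rho^2}$-Lipschitz.

Let $\mathbf e$ be the first basis vector. Let $(k_t)_{t\ge1}$ be real numbers with $|k_t|\le a$ and $k_t=0$ for $t\le\tau$. Put
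$$\zeta_t=-\sum_{j\ge t}k_jA^{-(j-t+1)}\mathbf e,\qquad\xi_t=\zeta_t-\zeta_1,$$
$$c=(A-I)\zeta_1,\qquad w_t=c+(b\sigma_t+k_t)\mathbf e.$$
Then $\zeta_{t+1}=A\zeta_t+k_t\mathbf e$. Both $\zeta_1$ and $c$ are $O(\lambda^{-\tau})$, so the bias is admissible for large $\tau$. Suppose that for all $t$,
$$|\langle\mathbf e,\xi_{t+1}\rangle|\le b/2,\qquad\lambda\|\xi_{t+1}\|\le\rho\|b\sigma_t\mathbf e+\xi_{t+1}\|.\tag{6}$$
Starting from $z_1=\xi_1=0$, induction gives
$$f_0(z_t)=A\xi_t,\qquad z_{t+1}=b\sigma_t\mathbf e+\xi_{t+1}.$$

**The scalar bound.** Take $n=1$ and
$$b=\tfrac34W,\qquad a=\tfrac16\rho W,\qquad d=\lceil\log2/\log L\rceil,\qquad\lambda=2^{1/d}\le L.$$
Divide the times after $\tau$ into blocks of length $d$. At the time immediately after each block, let $k_t$ be $a$ times the sign of that block's sum of signs, with $\operatorname{sign}0=0$. Let $k_t=0$ at all other times. Each $k_t$ depends only on earlier signs, so every controller pays at least $b$ per step in expectation, by Lemma 8.

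We have $|\zeta_t|\le2a/\lambda$. The strict inequalities
$$2a<b/2,\qquad2a<\rho(b-2a),\qquad a+b<W$$
show that (6) and $|w_t|\le W$ hold for large $\tau$. Thus $|z_{t+1}|=b+\sigma_t\xi_{t+1}$.

For $t>\tau$, only one term of $\zeta_{t+1}$ depends on $\sigma_t$. It comes from the block containing $t$, and its factor $\lambda^{-(j-t)}$ is at least $\frac12$. If $S$ is that block's sum, symmetry and (F2) give
$$\mathbb E[\sigma_t\zeta_{t+1}]\le-\frac a2\cdot\frac{\mathbb E|S|}d\le-\frac{\rho W}{12\sqrt{2d}}.$$
Since $s_L^2\le\min\{1,2\log L\}$, we have $ds_L^2\le1+2\log2$. Letting $T\to\infty$ and then $\tau\to\infty$ gives $G\ge\rho Ws_L/27$.

**The sharp constants.** Suppose $\lambda=\sqrt{L^2-\rho^2}>1$, and take $k_t=a\sigma_t$ for $t>\tau$. By Lemma 8, every controller pays at least $a+b$ in expectation at each of these steps.

The first $n-1$ terms of $\zeta_t$ are orthogonal to each other and to $\mathbf e$. The remaining terms total $O(\lambda^{-n})$. So, uniformly in $t$ and the signs, as $n,\tau\to\infty$,
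$$\langle\mathbf e,\xi_t\rangle=o(1),\qquad\|\xi_t\|^2\le\frac{a^2}{\lambda^2-1}+o(1).$$
Therefore (6) and $\|w_t\|\le W$ hold for large $n$ and $\tau$, provided that
$$a\sqrt{\lambda^2-\rho^2}<\rho b\sqrt{\lambda^2-1},\qquad a+b<W.$$
It follows that $G\ge a+b-\sqrt{b^2+a^2/(\lambda^2-1)}$. Letting both constraints tend to equality yields
$$G(\rho,L)\ge W\left(1-\frac{\lambda}{\rho\sqrt{\lambda^2-1}+\sqrt{\lambda^2-\rho^2}}\right).$$
For fixed $L>1$ and $\rho\to0$, the right side is $\rho Ws_L+O(\rho^2)$, matching (5). As $L\to\infty$ it tends to $\rho W/(1+\rho)$, matching (4). ∎

### A.7 Proof of Theorem 7

Let $a=1/37$ and $b=36a$. Take a $C^1$ function $\varphi$ of period $a$ with $\varphi(x)=9x$ for $|x|\le a/4$ and $|\varphi|\le9a/2$. Multiply it by a $C^1$ cutoff with values in $[0,1]$ that is zero for $|x|\le9a$ and one for $|x|\ge18a$. The product $f_0$ satisfies $|f_0(x)|\le|x|/2$, and its derivative is bounded by an absolute constant.

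**Upper bound.** Here $H=7$ and $\log S_T=O(T)$. By the last part of Lemma 1, Theorem 2 holds with $h=0$. This gives $O(\sqrt{p/N})$ as $T\to\infty$. The error of Algorithm 1 also never exceeds $H$.

**Lower bound.** Let $c^{(i)}$ cycle through the standard basis of $\mathbb R^p$. Let $I_j$ be the set of environments that use the $j$th basis vector. Set $d^j_t=0$ for $t\le\tau$, and define
$$d_t^j=-\operatorname{sign}\sum_{i\in I_j}\sigma_t^{(i)}\ \ (t>\tau),\qquad\zeta_t^j=a\sum_{l\ge1}9^{-l}d^j_{t+l-1},\qquad\Theta_j=8\zeta_1^j.$$
Then $|\zeta_t^j|\le a/8$ and $|\Theta_j|\le a9^{-\tau}$. Fix $\tau$, depending only on $p$, so that $\|\Theta\|\le1$.

For $i\in I_j$, take $w_t^{(i)}=\Theta_j+b\sigma_t^{(i)}$, which has magnitude at most one. By Lemma 8, every controller pays at least $b$ per step in expectation.

Using periodicity and $9\zeta_t^j=ad_t^j+\zeta_{t+1}^j$, induction gives
$$f_0(z_t^{(i)})=9(\zeta_t^j-\zeta_1^j),\qquad z^{(i)}_{t+1}=b\sigma_t^{(i)}+ad_t^j+\zeta_{t+1}^j-\zeta_1^j.$$
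This state has sign $\sigma_t^{(i)}$. The signs at different times are independent, so
$$\mathbb E|z_{t+1}^{(i)}|=b+a(1-9^{-t})\,\mathbb E[\sigma_t^{(i)}d_t^j].$$
For $t>\tau$, summing over $i$ and applying (F2) gives
$$b-\frac1N\sum_i\mathbb E|z_{t+1}^{(i)}|\ge\frac{8a}{9N}\sum_j\sqrt{|I_j|/2}\ge\frac{4a}9\min\{1,\sqrt{p/N}\}.$$
In the last step, $|I_j|\ge N/(2p)$ when $p\le N$, and there are $N$ singleton groups otherwise. Since $4a/9>1/84$, letting $T\to\infty$ completes the proof. ∎
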